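# Constraint Augmentation in Linear Programs with Several Perturbation Parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a linear program whose data are polynomials in $d$ small positive parameters. For one parameter entering linearly, and under boundedness, rank and Slater conditions, Avrachenkov, Burachik, Filar and Gaitsgory described the limit of the feasible set by adding layers of constraints. We prove that, for any $d$ and without these conditions, every partial limit of the feasible set is described by a linear program with at most $2d\rho(2\rho+1)^{d-1}$ extra layers. Here $\rho$ bounds the degrees of the minors of the constraint data. For fixed $d$, the growth rate $\rho^d$ is optimal. We also study the set of points that remain asymptotically feasible however the parameters tend to zero. For $d=1$ it is a polyhedron. For $d=2$ it has a semidefinite representation with matrices of order $\lfloor\rho/2\rfloor+1$, and this order is optimal for polynomial data. For $d\ge3$ it may have no semidefinite representation, even when the parameters enter linearly.

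## 1 Introduction

A small change in the coefficient matrix of a linear program (LP) can produce a large change in its feasible set. For a single parameter this effect has been studied extensively. Jeroslow [12] treated such programs over the ordered field of rational functions, and discontinuities caused by a loss of rank were analyzed in [17] and [9]. Avrachenkov, Burachik, Filar and Gaitsgory [2] showed that a loss of the Slater condition also causes discontinuities. Their most general result, [2, Theorem 5.3], describes the limit of the feasible set by $k$ extra layers of constraints. It assumes uniform boundedness, full rank, and a lexicographic Slater condition of order $k$. The boundedness assumption was weakened for $k=1$ in [3]. Bresler, Guo and Polyanskiy [8] solved one-parameter asymptotic LPs in polynomial time, and showed that deciding local feasibility is NP-hard for two parameters.

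This paper extends the theorem of [2] to any number of parameters. The limit then depends on how the parameters tend to zero, and limits along rays do not exhaust the possibilities. The curve selection lemma supplies curves along which the other limits are attained, but the number of layers required depends on the curve. We determine the worst-case number of layers up to a factor depending only on the number of parameters. We also show that the common part of all the limits leads outside linear programming.

Specifically, for $\varepsilon\in\mathbb R^d_{++}$ (all components positive), consider

$$F^*(\varepsilon)=\max\{\langle c(\varepsilon),x\rangle : x\in\theta(\varepsilon)\},\tag{1.1}$$

$$\theta(\varepsilon)=\{x\in\mathbb R^n : A(\varepsilon)x=b(\varepsilon),\ x\ge0\}.\tag{1.2}$$

The entries of $c$, $b$ and the $m\times n$ matrix $A$ are real polynomials. The perturbation is called *linear* if they are affine in $\varepsilon$. Put $M=[A,b]$. Throughout, $\rho\ge1$ is an integer bounding the total degree of every minor of $M$. For a linear perturbation one can take $\rho=m$, or any positive bound on the number of rows of $M$ that depend on $\varepsilon$.

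**Definition 1.1** *A set $P$, possibly empty, is a* partial limit *of $\theta$ if $P=\lim_\nu\theta(\varepsilon^\nu)$ for some sequence $\varepsilon^\nu\to0$ in $\mathbb R^d_{++}$.*

**Definition 1.2** *The* inner limit *of $\theta$ is*

$$\theta^-=\{x : \operatorname{dist}(x,\theta(\varepsilon))\to0\ \text{ as }\varepsilon\to0\text{ in }\mathbb R^d_{++}\}.$$

Thus $\theta^-$ consists of the decisions that can be made feasible by a vanishing correction, whatever the relative sizes of the parameters.

Section 2 states the first main result, Theorem 2.1, which describes all partial limits by constraint augmentation. Section 3 proves it. Section 4 contains the second main result, Theorem 4.1, a semidefinite description of $\theta^-$ for two parameters. Section 5 gives lower bounds for both theorems and shows that the second has no analogue for three parameters.

Limits of sets are taken in the Painlevé–Kuratowski sense. That is, $P=\lim_\nu S_\nu$ means that $\operatorname{dist}(x,S_\nu)\to0$ for $x\in P$ and $\liminf_\nu\operatorname{dist}(x,S_\nu)>0$ for $x\notin P$, where $\operatorname{dist}(x,\emptyset)=\infty$. Standard facts about semialgebraic sets can be found in [6].

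## 2 Constraint augmentation along arcs

The following conditions serve for comparison with [2]. Our description of the partial limits needs none of them.

**Assumption $(H_0)$:** *For all small $\varepsilon$, the sets $\theta(\varepsilon)$ are nonempty and lie in one bounded set.*

**Assumption $(H_1)$:** *The rows of $A(0)$ are linearly independent.*

**Assumption $(S)$:** *For all small $\varepsilon$, the set $\theta(\varepsilon)$ contains a strictly positive vector.*

For a linear perturbation with $d=1$, these three conditions are equivalent to the hypotheses of [2, Theorem 5.3] for some $k$; see [2, Proposition 5.2]. The next example shows what changes when $d=2$.

**Example 2.1** Consider $x\in\mathbb R^8$, $x\ge0$, subject to

$$x_1+x_3=1,\quad x_2+x_4=1,\quad x_5=\varepsilon_1x_1,\quad x_6=\varepsilon_2x_2,\quad x_7=\varepsilon_1,\quad x_8=\varepsilon_1x_5+\varepsilon_2(x_6-x_7).$$

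All three assumptions hold, and $x_5,\dots,x_8$ tend to zero uniformly. In the coordinates $(x_1,x_2)$, the feasible set is the part of $[0,1]^2$ where

$$sx_1+x_2/s\ge1,\qquad s=\varepsilon_1/\varepsilon_2 .$$

This polygon is also the limit along the ray with ratio $s$. Along $\varepsilon=(t,t^2)$ the limit is the whole square, which no ray produces. The inner limit is the part of the square where $4x_1x_2\ge1$, and it is not a polyhedron.

An *arc* is a map $\gamma$, real analytic near $t=0$, with $\gamma(0)=0$ and $\gamma(t)\in\mathbb R^d_{++}$ for small $t>0$. Its *depth* $\kappa(\gamma)$ is the largest order of vanishing at $t=0$ of the functions $\Delta(\gamma(t))$ that are not identically zero, where $\Delta$ runs over the minors of $M$. If there are no such functions, the depth is $0$.

Write $A(\gamma(t))=\sum_l t^lA^{(l)}$ and $b(\gamma(t))=\sum_l t^lb^{(l)}$. The system with $k$ extra layers is

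$$\sum_{i=0}^{l}A^{(l-i)}x^i=b^{(l)},\qquad l=0,\dots,k.\tag{2.1}$$

As in [2], call $(x^0,\dots,x^k)$ *L-nonnegative* if $\sum_l t^lx^l\ge0$ for small $t>0$, and *L-positive* if the inequality is strict in every component. Let $\Xi_k(\gamma)$ be the set of L-nonnegative solutions of (2.1), and put

$$\Gamma_k^*(\gamma)=\{x^0 : (x^0,\dots,x^k)\in\operatorname{cl}\Xi_k(\gamma)\}.$$

This set depends only on the Taylor coefficients of $\gamma$ up to order $k$.

**Lemma 2.1** *There are $l_1,\dots,l_n\in\{0,\dots,k+1\}$ such that $\operatorname{cl}\Xi_k(\gamma)$ is the polyhedron defined by (2.1) and*

$$x_j^i=0\ \ (i<l_j),\qquad x_j^{l_j}\ge0\ \ (\text{if }l_j\le k),\qquad j=1,\dots,n.\tag{2.2}$$

*Proof.* Start with all $l_j=0$. Whenever $l_j\le k$ and $x_j^{l_j}$ vanishes on the current polyhedron, increase $l_j$ by one. The polyhedron always contains $\Xi_k(\gamma)$, and the process stops after at most $n(k+1)$ increases.

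If the final polyhedron is empty, there is nothing more to prove. Otherwise, averaging gives a point $\hat x$ in it with $\hat x_j^{l_j}>0$ whenever $l_j\le k$. For any $x$ in the polyhedron and $0<\delta<1$, we then have $(1-\delta)x+\delta\hat x\in\Xi_k(\gamma)$. □

The closure argument is that of [2, Lemma 5.6]. The procedure is a form of facial reduction [7], related to the subspace elimination of [8]. Each of its tests is an ordinary LP.

Define

$$K=\rho\quad\text{if }d=1,\qquad K=2d\rho(2\rho+1)^{d-1}\quad\text{if }d\ge2.$$

**Theorem 2.1** *The following statements hold for every problem (1.1)–(1.2).*

*(i) For every arc $\gamma$, the limit $\theta_\gamma=\lim_{t\downarrow0}\theta(\gamma(t))$ exists, and $\theta_\gamma\subset\Gamma_k^*(\gamma)$ for all $k\ge0$. Equality holds if $k\ge\kappa(\gamma)$. It also holds if $(H_1)$ is satisfied and $\Xi_k(\gamma)$ has an L-positive element.*

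*(ii) The partial limits of $\theta$ are exactly the polyhedra $\Gamma_K^*(\gamma)$, where $\gamma$ runs over the arcs of depth at most $K$.*

*(iii) $\theta^-=\bigcap_\gamma\Gamma_K^*(\gamma)$, the intersection being over all arcs.*

*(iv) If $(H_0)$ holds, the cluster values of $F^*(\varepsilon)$ as $\varepsilon\to0$ are exactly the optimal values of the linear programs*

$$\max\{\langle c(0),x^0\rangle : x^0\in\Gamma_K^*(\gamma)\},\qquad \kappa(\gamma)\le K.$$

**Remark 2.1** Take a linear perturbation with $d=1$ and $\gamma(t)=t$. The last assertion of (i) recovers the limit formula of [2, Theorem 5.3]. Since $\kappa(\gamma)\le m$, part (i) also shows that $m$ extra layers suffice with no assumptions. The main content of the theorem is part (ii) for $d\ge2$.

**Remark 2.2** The procedure in Lemma 2.1 uses all layers at once, and this matters. Consider $x_2+\varepsilon x_1=\varepsilon x_3$, $x_3=\varepsilon$, $x\ge0$. The solution $(\varepsilon/2,\varepsilon^2/2,\varepsilon)$ verifies the lexicographic Slater condition of order 2. The variable $x_1$ can be positive at $\varepsilon=0$, but the first extra layer forces $x_1^0=0$. Hence the extended Slater condition of [2] fails at every order, which confirms the conjecture in [2, Remark 5.7].

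## 3 Proof of Theorem 2.1

We first construct finitely many valid inequalities that control the distance to $\theta(\varepsilon)$. Write $\bar x=(x,1)$.

Choose a set $I$ of rows and a set $J$ of columns of $M$ with $|J|=|I|-1$. Let $w=(v,\beta)$ be the polynomial vector in $\mathbb R^n\times\mathbb R$ with entries

$$w_j=\det[M_{I,J},M_{I,j}],\qquad j=1,\dots,n+1.$$

Let $\mathcal W$ consist of these vectors and their negatives. Expansion along the last column gives $w^T=y^TM$ for a polynomial vector $y$.

Fix $\varepsilon$. A nonzero vector of minimal support in the row space of $M(\varepsilon)$ is called *elementary*. Every elementary vector is a positive multiple of $w(\varepsilon)$ for some $w\in\mathcal W$. To see this, let $I$ be a row basis and write the vector as $u^TM_I(\varepsilon)$. By minimality, the columns of $M_I(\varepsilon)$ on which it vanishes span $u^\perp$, and we take $J$ to be a basis among them. We also use Rockafellar's theorem [18] that every vector of a subspace is a sum of elementary vectors lying in a common closed orthant with it.

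A *cut* is a pair consisting of $w=(v,\beta)\in\mathcal W$ and $T\subset\{1,\dots,n\}$. Let $v_T$ be $v$ with the entries outside $T$ replaced by zero, and set

$$p=(v_T,-\beta),\qquad U=\{\varepsilon\in\mathbb R^d_{++} : p(\varepsilon)\ne0,\ v_j(\varepsilon)\le0\ \ \forall j\notin T\}.$$

Up to sign, the nonzero entries of $p$ are minors of $M$. Moreover,

$$\langle p(\varepsilon),\bar x\rangle\ \ge\ y(\varepsilon)^T\big(A(\varepsilon)x-b(\varepsilon)\big)\qquad\text{for }\varepsilon\in U,\ x\ge0.\tag{3.1}$$

Given a sequence $\varepsilon^\nu$ in $\mathbb R^d_{++}$, call $h$ a *limit normal* of the sequence if, for some cut, $p(\varepsilon^\nu)/\|p(\varepsilon^\nu)\|\to h$ along a subsequence lying in $U$.

**Lemma 3.1** *We have $\operatorname{dist}(x,\theta(\varepsilon^\nu))\to0$ if and only if $x\ge0$ and $\langle h,\bar x\rangle\ge0$ for every limit normal $h$ of the sequence.*

*Proof.* Necessity follows from (3.1). For sufficiency, let $x\ge0$ and suppose that the distances do not tend to zero. For some $\eta>0$, the box

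$$B=\{z\ge0 : \|z-x\|_\infty\le\eta\}$$

then misses $\theta(\varepsilon^\nu)$ for infinitely many $\nu$. For each such $\nu$, separate $b(\varepsilon^\nu)$ from $A(\varepsilon^\nu)B$. This gives $(v,\beta)$ in the row space of $M(\varepsilon^\nu)$ with

$$\max_{z\in B}\langle v,z\rangle-\beta<0.$$

The left side is linear in $(v,\beta)$ on each orthant, so we may take $(v,\beta)=w(\varepsilon^\nu)$ with $w\in\mathcal W$. For $T=\{j : v_j>0\text{ or }x_j\ge\eta\}$, the inequality reads

$$\langle p(\varepsilon^\nu),\bar x\rangle+\eta\|v_T\|_1<0.$$

In particular, $\varepsilon^\nu\in U$. One cut occurs infinitely often, and it yields a limit normal $h=(a,\alpha)$ with $\langle h,\bar x\rangle\le-\eta\|a\|_1$. If $a\ne0$, the right side is negative. If $a=0$, then $\alpha=-1$. In both cases $\langle h,\bar x\rangle<0$. □

Next we record the relative sizes of the minors by the standard device of a lexicographic order. Let $V$ be the space of real polynomials in $\varepsilon$ of degree at most $\rho$. A *scale* is an ordered basis of $V$ split into two parts, $f_1,\dots,f_r$ and $g_1,\dots,g_{r'}$. A sequence in $\mathbb R^d$ *follows* the scale if along it

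$$g_i=0\ \text{ and }\ f_i>0\ \text{ eventually},\qquad f_{i+1}/f_i\to0,$$

for all relevant $i$. In that case $r\ge1$, since $1\in V$.

**Lemma 3.2** *Every sequence has a subsequence that follows a scale. Along all sequences in $\mathbb R^d_{++}$ that follow a given scale, the sets $\theta(\varepsilon^\nu)$ converge to the same limit.*

*Proof.* Start with $V'=V$, and consider evaluation at $\varepsilon^\nu$ as a linear functional on $V'$. If it is zero for infinitely many $\nu$, keep those indices and take a basis of $V'$ for the $g_i$. Otherwise, along a subsequence, the normalized functionals converge to some $\lambda\ne0$. Choose the next $f_i\in V'$ with $\lambda(f_i)=1$. Then $f_i>0$ eventually, and $g/f_i\to0$ for all $g\in\ker\lambda$. Repeating with $V'=\ker\lambda$ proves the first assertion.

Now expand any vector of polynomials from $V$ in the given basis. If the coefficients of all the $f_i$ vanish, the vector is eventually zero along the sequence. Otherwise its direction tends to that of the first nonzero coefficient. So the scale determines all eventual signs and all limit normals. By Lemma 3.1, it determines the set $\{x : \operatorname{dist}(x,\theta(\varepsilon^\nu))\to0\}$. This set is therefore unchanged on passing to subsequences, and hence is the limit. □

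The key step is to follow a given scale on an algebraic curve of degree $O(\rho^{d-1})$. The general curve selection theorem of Basu and Roy [5] gives degree $O(\rho)^{4d+3}$ for sets in $\mathbb R^d$, which is too large for this purpose. We argue directly, using the critical point method (see [4]) and limits of curves of critical points, as in Kollár [13]. Two classical facts are needed.

* **Bihomogeneous Bézout bound** [15]. Consider $d+1$ equations in $(\varepsilon,\tau)\in\mathbb C^d\times\mathbb C$, of degrees at most $a_i$ in $\varepsilon$ and $b_i$ in $\tau$. The number of isolated solutions is at most the coefficient of $X^dY$ in $\prod_i(a_iX+b_iY)$.
* **Compactness of Chow varieties** [10, Chapter 4]. Every sequence of algebraic curves of degree at most $N$ in $\mathbb{CP}^d$ has a subsequence all of whose limit points lie on one, possibly reducible, curve of degree at most $N$.

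**Lemma 3.3** *Let $f\in V$, and let $\chi_1,\dots,\chi_L$ be real polynomials of degree at most $\rho$ in $\varepsilon$ and at most $1$ in $\tau$. Suppose that, for each $\tau\in(0,1)$, the set*

$$S_\tau=\{\varepsilon\in\mathbb R^d : \chi_i(\varepsilon,\tau)\ge0\ \ \forall i\}$$

*is nonempty and contained in $(-1,1)^d$. Put $N=2d(2\rho+1)^{d-1}$. Then there is a finite union $Y$ of points and complex algebraic curves, each curve of degree at most $N$, that contains a maximizer of $f$ on $S_\tau$ for every $\tau\in(0,1)$.*

*Proof.* For $I\subset\{1,\dots,L\}$ and $\nu=1,2,\dots$, define

$$\Phi_{I,\nu}=f-\nu\sum_{i\in I}\chi_i^2-\frac1\nu\sum_{j=1}^d\varepsilon_j^{2\rho+2},\qquad W_{I,\nu}=\{(\varepsilon,\tau)\in\mathbb C^{d+1} : \nabla_\varepsilon\Phi_{I,\nu}=0\}.$$

The $j$th equation expresses $\varepsilon_j^{2\rho+1}$ as a polynomial of degree at most $2\rho-1$ in $\varepsilon$ and at most $2$ in $\tau$. For fixed $\tau$, the quotient algebra is thus spanned by the monomials with all exponents at most $2\rho$. So there are at most $(2\rho+1)^d$ solutions for each $\tau$. Since $W_{I,\nu}$ is defined by $d$ equations, all its components are curves.

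At most $(2\rho+1)^d$ components have the form $\{\xi\}\times\mathbb C$. Call these points $\xi$ exceptional. Let $C_{I,\nu}$ be the closure of the projection of the other components to $\mathbb C^d$. A generic affine hyperplane in $\mathbb C^d$ meets $C_{I,\nu}$ in $\deg C_{I,\nu}$ points. Each lifts to an isolated solution of the $d$ gradient equations together with the equation of the hyperplane. The Bézout bound, applied to $X((2\rho+1)X+2Y)^d$, gives $\deg C_{I,\nu}\le N$.

By compactness, we can pass to one subsequence of $\nu$ such that, for every $I$, the exceptional points have finitely many limit points, and the limit points of the $C_{I,\nu}$ lie on a curve of degree at most $N$. Take the union of these points and curves as the required set. It does not depend on $\tau$.

Now fix $\tau\in(0,1)$. Along this subsequence, let $\xi_\nu$ maximize over $[-1,1]^d$ the continuously differentiable function

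$$\Psi_\nu=f-\nu\sum_{i=1}^L\min\{\chi_i(\cdot,\tau),0\}^2-\frac1\nu\sum_{j=1}^d\varepsilon_j^{2\rho+2}.$$

We have $\Psi_\nu(\xi_\nu)\ge\max_{S_\tau}f-d/\nu$. Hence any cluster point $\xi$ of the $\xi_\nu$ belongs to $S_\tau$ and maximizes $f$ there.

Since $\xi$ is interior to the cube, $\nabla\Psi_\nu(\xi_\nu)=0$ whenever $\xi_\nu$ is close to $\xi$. This says that $(\xi_\nu,\tau)\in W_{I,\nu}$ for $I=\{i : \chi_i(\xi_\nu,\tau)<0\}$. One set $I$ occurs infinitely often along a subsequence converging to $\xi$, so $\xi$ lies in the union constructed above. □

**Lemma 3.4** *Suppose that a sequence $\varepsilon^\nu\to0$ in $\mathbb R^d_{++}$ follows a scale. Then there are an arc $\gamma$ with $\kappa(\gamma)\le\rho N$ and numbers $t_\mu\downarrow0$ such that $\gamma(t_\mu)$ follows the same scale.*

*Proof.* Define $S_\tau$ by

$$0\le\varepsilon_j\le\tau,\qquad g_i=0,\qquad f_i\ge0,\qquad f_{i+1}\le\tau f_i,$$

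for all relevant indices. This set contains $\varepsilon^\nu$ for large $\nu$, so $\max_{S_\tau}f_r>0$. Apply Lemma 3.3 with $f=f_r$, and let $\xi^\mu$ be the maximizer it supplies for $\tau=1/\mu$, $\mu\ge2$.

Since $f_r(\xi^\mu)>0$, all the $f_i(\xi^\mu)$ are positive. Thus $\xi^\mu$ tends to zero and follows the scale. The scale determines the eventual signs of the coordinates $\varepsilon_j\in V$, so $\xi^\mu\in\mathbb R^d_{++}$ eventually.

Infinitely many distinct points $\xi^\mu$ therefore lie on one irreducible curve $C$ of degree at most $N$. Near the origin, $C\cap\mathbb R^d_{++}$ is a finite union of semialgebraic half-branches, one of which contains infinitely many of them. By Puiseux's theorem, this half-branch is parametrized by an arc

$$\gamma(t)=(t^q,\gamma_2(t),\dots,\gamma_d(t)).$$

Choose $q$ minimal. Then $\gamma$ maps a small complex disc injectively into $C$. Indeed, otherwise $\gamma(\omega t)\equiv\gamma(t)$ for some $q$th root of unity $\omega\ne1$, and $q$ could be reduced.

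Suppose that a minor $\Delta$ vanishes along $\gamma$ to finite order $l\ge1$. For small complex $z\ne0$, the equation $\Delta(\gamma(t))=z$ has $l$ distinct small roots. They give $l$ distinct points of $C\cap\{\Delta=z\}$. As $\Delta$ is not constant on $C$, Bézout's theorem gives $l\le\rho N$. □

**Proof of Theorem 2.1.** (i) Along an arc, each polynomial has constant sign for small $t>0$, and each polynomial vector either vanishes identically or has a limiting direction. Thus all sequences $\gamma(t_\nu)$ with $t_\nu\downarrow0$ have the same limit normals. By Lemma 3.1, $\theta_\gamma$ exists and is closed.

Let $x\in\theta_\gamma$, and let $z^\nu$ be the Euclidean projection of $x$ onto $\theta(\gamma(t_\nu))$. Pass to a subsequence on which the support $J$ of $z^\nu$ is constant, and on which one set $I$ is a row basis for the columns $J$ of $A(\gamma(t_\nu))$. Since $z_J^\nu>0$, this vector is the projection of $x_J$ onto the corresponding affine subspace. So $z^\nu=z(t_\nu)$, where

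$$z_J(t)=x_J+R^T(RR^T)^{-1}\big(b_I(\gamma(t))-Rx_J\big),\qquad R=A_{I,J}(\gamma(t)),$$

and $z_j(t)=0$ for $j\notin J$. The correction term is zero if $I$ is empty.

The function $z(t)$ is meromorphic and $z(t_\nu)\to x$. Hence it is analytic at zero, with $z(0)=x$. It satisfies the equality constraints at every $t_\nu$, and so identically. Since $z(t_\nu)\ge0$, the leading coefficient of each nonzero component is positive. Its first $k+1$ Taylor coefficients therefore form an element of $\Xi_k(\gamma)$. This proves $\theta_\gamma\subset\Gamma_k^*(\gamma)$.

For the reverse inclusion, let $(x^0,\dots,x^k)\in\Xi_k(\gamma)$ and $x(t)=\sum_l t^lx^l$. As $\theta_\gamma$ is closed, it suffices to show that $x^0\in\theta_\gamma$. For small $t>0$,

$$x(t)\ge0,\qquad A(\gamma(t))x(t)-b(\gamma(t))=O(t^{k+1}).$$

Suppose first that $k\ge\kappa(\gamma)$. For a cut with $\gamma(t)\in U$ for small $t$, the definition of depth and (3.1) give constants $a,a'>0$ such that

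$$\|p(\gamma(t))\|\ge at^k,\qquad \langle p(\gamma(t)),\bar x(t)\rangle\ge-a't^{k+1}.$$

Hence $\langle h,\bar x^0\rangle\ge0$ for every limit normal $h$, and Lemma 3.1 applies.

Suppose instead that $(H_1)$ holds and $\hat x\in\Xi_k(\gamma)$ is L-positive. We argue as in [2]. For fixed $\delta\in(0,1)$, every component of $(1-\delta)x(t)+\delta\hat x(t)$ is at least a positive multiple of $t^k$. The matrix $A(\gamma(t))$ has a bounded right inverse, so a correction of size $O(t^{k+1})$ makes this vector feasible. Thus $(1-\delta)x^0+\delta\hat x^0\in\theta_\gamma$, and we let $\delta\downarrow0$.

(ii) By (i), each of the stated polyhedra is a partial limit. If $d=1$, every sequence lies on the arc $\gamma(t)=t$, which has depth at most $\rho$. If $d\ge2$ and $P$ is a partial limit, Lemma 3.2 lets us assume that its defining sequence follows a scale. The arc from Lemma 3.4 has depth at most $K$. Lemma 3.2 and (i) give $P=\theta_\gamma=\Gamma_K^*(\gamma)$.

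(iii) For every arc, $\theta^-\subset\theta_\gamma\subset\Gamma_K^*(\gamma)$. If $x\notin\theta^-$, then $\operatorname{dist}(x,\theta(\varepsilon^\nu))$ stays away from zero along some sequence $\varepsilon^\nu\to0$. Lemma 3.2 gives a partial limit not containing $x$, and (ii) applies.

(iv) Under $(H_0)$, the convergence $\theta(\varepsilon^\nu)\to P$ is Hausdorff convergence of nonempty compact sets. It implies $F^*(\varepsilon^\nu)\to\max_{x\in P}\langle c(0),x\rangle$. The assertion now follows from Lemma 3.2 and (ii). □

## 4 Semidefinite constraints for two parameters

Theorem 2.1(iii) expresses $\theta^-$ as an infinite intersection of polyhedra. For $d=2$ we now replace this intersection by a finite system.

**Definition 4.1** *A set has a* semidefinite representation of order $q$ *if it is a linear image of a set defined by finitely many linear matrix inequalities, each with matrices of order at most $q$.*

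Order 1 corresponds to linear programming, and order 2 to second-order cone programming.

**Theorem 4.1** *For every problem (1.1)–(1.2) with $d=2$, there are finitely many polynomial maps $\pi_l:\mathbb R\to\mathbb R^{n+1}$ of degree at most $\rho$ such that*

$$\theta^-=\{x\ge0 : \langle\pi_l(s),\bar x\rangle\ge0\ \text{ for all }s\in[0,1]\text{ and all }l\}.\tag{4.1}$$

*In particular, $\theta^-$ has a semidefinite representation of order $\lfloor\rho/2\rfloor+1$.*

We must show that the limit normals lie on rational curves of degree at most $\rho$, including those arising from arcs with high mutual tangency. We use the classical Newton–Puiseux device of expanding around a nearest root (compare [14]). Related degree bounds for the non-properness set of a polynomial map appear in [11].

**Lemma 4.1** *Let $p:\mathbb R^2\to\mathbb R^{n+1}$ be a polynomial map of degree at most $\rho$. There is a finite set $\Pi$ of polynomial maps $\mathbb R\to\mathbb R^{n+1}$, of degree at most $\rho$, with the following property. If $\varepsilon^\nu\to0$ in $\mathbb R^2_{++}$, $p(\varepsilon^\nu)\ne0$ and $p(\varepsilon^\nu)/\|p(\varepsilon^\nu)\|\to h$, then $h=\lambda\pi(s)$ for some $\pi\in\Pi$, $s\in\mathbb R$ and $\lambda>0$.*

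*Proof.* Write $\varepsilon=(t,y)$. For small $t>0$, factor each nonzero component as

$$p_j(t,y)=a_j(t)\prod_i\big(y-\zeta_{ji}(t)\big).$$

The roots are convergent complex Puiseux series, possibly with finitely many negative exponents. Let $\mathcal R$ consist of zero and the real parts of all these roots. For $\phi\in\mathcal R$, expand

$$p(t,\phi(t)+\delta)=\sum_{i=0}^\rho q_i(t)\delta^i .$$

Each $q_i$ that is not identically zero has the form $t^{\alpha_i}(e_i+o(1))$, with $0\ne e_i\in\mathbb R^{n+1}$. Let $\Pi$ consist of the polynomials $\sum_{i\in E}e_is^i$, for all $\phi\in\mathcal R$ and all nonempty sets $E$ of such indices.

Consider a sequence $\varepsilon^\nu=(t_\nu,y_\nu)$ as in the statement. After passing to a subsequence, one $\phi\in\mathcal R$ minimizes $|y_\nu-\phi(t_\nu)|$ for every $\nu$, and $\delta_\nu=y_\nu-\phi(t_\nu)$ has constant sign, possibly zero. At these points, every root $\zeta$ satisfies $|\delta|\le|y-\operatorname{Re}\zeta|\le|y-\zeta|$. Therefore

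$$|\delta|+|\phi-\zeta|\le3|y-\zeta|.$$

Expanding the factorization of $p_j$ gives

$$\sum_i|q_{ij}(t)|\,|\delta|^i\ \le\ |a_j(t)|\prod_i\big(|\delta|+|\phi-\zeta_{ji}|\big)\ \le\ 3^\rho|p_j(t,y)|.$$

It follows that the numbers

$$\lambda_{i,\nu}=t_\nu^{\alpha_i}\delta_\nu^i/\|p(\varepsilon^\nu)\|$$

are bounded. We may assume that $\lambda_{i,\nu}\to\lambda_i$. Then $h=\sum_{i\in E}\lambda_ie_i$, where $E=\{i : \lambda_i\ne0\}$ is nonempty. It remains to show that $\lambda_i=\lambda s^i$ on $E$ for some $s$ and some $\lambda>0$.

If $E$ is a singleton, take $s=-1$ when $\delta_\nu<0$, and $s=1$ otherwise. If $E$ contains indices $i<i'$, put $\mu=(\alpha_i-\alpha_{i'})/(i'-i)$. The ratio $\lambda_{i',\nu}/\lambda_{i,\nu}$ shows that $\delta_\nu t_\nu^{-\mu}$ has a finite limit $s\ne0$. For every $l\in E$, we obtain

$$\frac{t_\nu^{\alpha_l+\mu l}}{\|p(\varepsilon^\nu)\|}\longrightarrow\frac{\lambda_l}{s^l}\in(0,\infty).$$

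The exponents $\alpha_l+\mu l$, $l\in E$, must therefore coincide. Hence the limits have a common value $\lambda>0$. □

**Proof of Theorem 4.1.** Let $\Lambda$ be the set of limit normals of all sequences tending to zero in $\mathbb R^2_{++}$. By Lemma 3.1,

$$\theta^-=\{x\ge0 : \langle h,\bar x\rangle\ge0\ \ \forall h\in\Lambda\}.$$

The contribution of one cut to $\Lambda$ is the fiber over $\varepsilon=0$ of the closure of the graph of $p/\|p\|$ on $U$. Thus $\Lambda$ is semialgebraic.

Apply Lemma 4.1 to every cut. For each resulting polynomial $\pi$, the set

$$\Sigma_\pi=\{s\in\mathbb R : \pi(s)\ne0,\ \pi(s)/\|\pi(s)\|\in\Lambda\}$$

is semialgebraic, so it is a finite union of points and intervals. The inequalities indexed by $\Lambda$ are equivalent to $\langle\pi(s),\bar x\rangle\ge0$ for all $\pi$ and all $s\in\Sigma_\pi$.

Split the intervals at $\pm1$. On pieces with $|s|\ge1$, substitute $s=\pm1/s'$ with $s'>0$, and multiply by $(s')^\rho$. All intervals are now bounded, and by continuity they may be replaced by their closures. Parametrizing each interval or point affinely by $[0,1]$ gives (4.1) without increasing degrees.

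Put $r=\lfloor\rho/2\rfloor$. By the Markov–Lukács theorem (see [16]), a polynomial of degree at most $\rho$ is nonnegative on $[0,1]$ exactly when it equals

$$\sigma_0(s)+s\sigma_1(s)+(1-s)\sigma_2(s)+s(1-s)\sigma_3(s)$$

for some sums of squares $\sigma_i$ of degree at most $2r$. Such sums of squares are the polynomials $(1,s,\dots,s^r)Q_i(1,s,\dots,s^r)^T$ with $Q_i$ positive semidefinite of order $r+1$. Comparing coefficients gives linear equations in $x$ and the $Q_i$, and hence the required representation. □

**Remark 4.1** The theorem bounds the order of the matrices, but our construction may use exponentially many of them. No polynomial-time algorithm is claimed; compare the hardness result in [8]. In the special case where $\theta(\varepsilon)$ has a limit as $\varepsilon\to0$, Theorem 2.1(i) identifies it as $\Gamma_\rho^*(\gamma)$ for $\gamma(t)=(t,\dots,t)$, for any $d$.

## 5 Sharpness of the bounds

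Our examples start from sets of the form

$$Z(\varepsilon)=\{z\in[-1,1]^{n'} : \ell_i(z,\varepsilon)\ge0,\ i=1,\dots,L\},\tag{5.1}$$

where $\ell_i$ is affine in $z$, polynomial in $\varepsilon$, and zero at $\varepsilon=0$. To write (5.1) in the form (1.2), use the nonnegative variables $1+z_j$ and $1-z_j$, whose sum is 2, and slack variables $\sigma_i=\ell_i$.

To make the perturbation linear, build each monomial from $z_j$ or from $1$ by a chain of equations $u'=\varepsilon_iu$. The last multiplication is performed in the row defining the slack. Represent each chain variable $u$ by the nonnegative variable $1+u$, which is no restriction for small $\varepsilon$.

At $\varepsilon=0$ every row has a variable of its own, so $(H_1)$ holds. The chain and slack variables tend to zero uniformly. Hence one injective affine map identifies the partial and inner limits of $Z$ with those of $\theta$. If some interior point of the cube satisfies all the inequalities strictly for small $\varepsilon\in\mathbb R^d_{++}$, then $(H_0)$ and $(S)$ hold as well.

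**Theorem 5.1** *There are problems satisfying $(H_0)$, $(H_1)$ and $(S)$ with each of the following properties.*

*(i) For given $d,e\ge1$, the perturbation is linear with $\rho=de$, and some partial limit differs from $\Gamma_k^*(\gamma)$ for every arc $\gamma$ and every $k<(\rho/d)^d$.*

*(ii) For $d=2$ and given $r\ge2$, the set $\theta^-$ has no semidefinite representation of order $\lfloor r/2\rfloor$. This occurs for a polynomial perturbation with $\rho=r$, and for a linear perturbation with $\rho=2r$.*

*(iii) For given $d\ge3$, the perturbation is linear and $\theta^-$ has no semidefinite representation of any order.*

Thus the number $K$ in Theorem 2.1 is optimal for $d=1$, and optimal in general up to a factor depending only on $d$. The order in Theorem 4.1 is optimal for polynomial perturbations. For linear perturbations, our upper and lower bounds on this order differ by a factor of about two.

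*Proof.* (i) In (5.1), take $z\in[-1,1]^d$ and

$$\ell_i=\varepsilon_{i+1}-\varepsilon_i^ez_i\quad(i<d),\qquad \ell_d=-\varepsilon_d^ez_d.$$

The point $z=(-\frac12,\dots,-\frac12)$ is strictly feasible. The linear version has $de$ perturbed rows, so we may take $\rho=de$. Along the arc $\varepsilon_i=t^{(e+1)^{i-1}}$, the limit $P$ corresponds to $[-1,0]^d$.

Suppose that $\Gamma_k^*(\gamma)=P$. Theorem 2.1(i) gives $\theta_\gamma\subset P$, which forces $\gamma_{i+1}/\gamma_i^e\to0$ for all $i<d$. Consequently $\gamma_d^e$ vanishes to order at least $e^d$.

Take $z=(0,\dots,0,1)$ and define the chain variables along $\gamma$ by their equations. Set $\sigma_i=\gamma_{i+1}$ for $i<d$, and $\sigma_d=0$. The resulting analytic vector is nonnegative and satisfies every equation except the last, whose residual is $\pm\gamma_d^e$. If $k<e^d$, its Taylor coefficients form an element of $\Xi_k(\gamma)$ with $z_d=1$. This contradicts $\Gamma_k^*(\gamma)=P$.

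For (ii) and (iii), let $f_z(\varepsilon)$ be a homogeneous polynomial with coefficient vector $z$, and use the single inequality $f_z(\varepsilon)\ge0$ in (5.1). The point $z=(\frac12,\dots,\frac12)$ is strictly feasible. Since $Z(\varepsilon)$ is constant along rays, its inner limit is

$$Q=\mathcal C\cap[-1,1]^{n'},\qquad \mathcal C=\{z : f_z\ge0\text{ on }\mathbb R^d_{++}\}.$$

A semidefinite representation of $Q$ gives one of the same order for the cone $\mathcal C$. To see this, multiply all constant terms by a new variable $\lambda\ge0$. Solutions with $\lambda>0$ project onto $\lambda Q$. Solutions with $\lambda=0$ project to recession directions of the bounded set $Q$, and hence to zero.

(ii) Take $f_z=\sum_{i=0}^rz_i\varepsilon_1^i\varepsilon_2^{r-i}$. Without chain variables there is just one perturbed row, so $\rho=r$. The cone $\mathcal C$ consists of the univariate polynomials of degree at most $r$ that are nonnegative on $[0,\infty)$.

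Averkov [1, Corollary 3] proved that the cone of univariate polynomials of degree at most $2q$ that are nonnegative on a given set with nonempty interior has no semidefinite representation of order $q$. For $q=\lfloor r/2\rfloor$, such a cone is a linear section of $\mathcal C$. This settles the polynomial case.

For the linear case we use a more economical encoding. Introduce auxiliary variables

$$w_i=\varepsilon_2z_i\quad(0\le i\le r-2),\qquad w_{r-1}=\varepsilon_2z_{r-1}+\varepsilon_1z_r,$$

and variables $u_1,\dots,u_{r-1}\in[-1,1]$. With $u_0=u_r=0$, impose

$$(\varepsilon_1+\varepsilon_2)w_i\ \ge\ \varepsilon_1u_{i+1}-\varepsilon_2u_i,\qquad i=0,\dots,r-1.\tag{5.2}$$

Shifting variables and adding slacks as before gives a linear perturbation with $2r$ perturbed rows. It satisfies $(H_1)$ and has uniformly bounded feasible sets.

Write the right side of (5.2) as $G(\varepsilon)u$, and put $y_i=\varepsilon_1^i\varepsilon_2^{r-1-i}>0$. Then

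$$y^TG(\varepsilon)=0,\qquad y^Tw=f_z(\varepsilon).$$

So (5.2) implies $f_z(\varepsilon)\ge0$. The bidiagonal matrix $G(\varepsilon)$ is injective for every nonzero $\varepsilon\in\mathbb R^2$. Its range is therefore $y^\perp$, and by homogeneity $\|G(\varepsilon)u\|\ge a\|\varepsilon\|\|u\|$ for some $a>0$.

Conversely, if $f_z(\varepsilon)\ge0$, orthogonal decomposition gives

$$(\varepsilon_1+\varepsilon_2)w=\lambda y+G(\varepsilon)u,\qquad \lambda\ge0,\qquad u=O(\|\varepsilon\|).$$

For small $\varepsilon$ this is a feasible solution, and its $u$, $w$ and slack variables tend to zero. Thus $\theta^-$ projects onto $Q$. For $z=(\frac12,\dots,\frac12)$ we have $\lambda>0$, which verifies $(H_0)$ and $(S)$. The lower bound for $Q$ now applies to $\theta^-$.

(iii) Let $f_z$ be the general form of degree 6 in $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and use the linear version of (5.1). Then $\mathcal C$ is the cone of bivariate polynomials of degree at most 6 that are nonnegative on $\mathbb R^2_+$.

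Suppose that $\theta^-$ has a semidefinite representation. Then so does $\mathcal C$, and so does its dual cone, since semidefinite representability is preserved by duality (see [19]). An affine section of this dual cone is the closed convex hull of

$$\{(s_1^is_2^j)_{1\le i+j\le6} : s\in\mathbb R^2_+\}\subset\mathbb R^{27}.$$

Scheiderer [19, Corollary 4.24] proved that this closed convex hull has no semidefinite representation, with $\mathbb R^2_+$ replaced by any planar semialgebraic set with nonempty interior. This is a contradiction. □

**Remark 5.1** Formula (4.1) has a converse. Let $Q$ be a nonempty compact set defined by finitely many conditions $\langle\pi_l(s),\bar z\rangle\ge0$, $s\in[0,1]$, with polynomials $\pi_l$ of degree at most $r$, where $r\ge1$. Scale $Q$ into the cube and take

$$\ell_l=(\varepsilon_1+\varepsilon_2)^r\Big\langle\pi_l\Big(\frac{\varepsilon_1}{\varepsilon_1+\varepsilon_2}\Big),\bar z\Big\rangle$$

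in (5.1). The sets $Z(\varepsilon)$ are constant along rays and their intersection is $Q$, so their inner limit is $Q$. Up to affine isomorphism, these sets $Q$ are therefore exactly the nonempty compact inner limits of linear programs with two linear perturbation parameters.
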